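# A Short Analysis of Grid-Based Load-Balancing Partitions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A demand region $R$ is to be shared among $m$ facilities, in parts of equal area, so that the average distance from a client to its facility is small. When $R$ is a rectangle that can be cut into $m$ equal squares, Carmi and Katz assign the squares to the facilities in $O(m^3)$ time. They prove that the resulting cost is at most $8+\frac32\sqrt{2\pi}$ times that of the best division into convex parts. We give a short, self-contained analysis of the same algorithm for the same regions. It yields the factor $1+\frac32\sqrt{2\pi}<4.76$, even against divisions whose parts are not convex.

## 1 Introduction

Suppose that $m$ facilities must share equally the work of serving a planar region $R$, over which clients are spread uniformly. For instance, a city may want its ambulance depots to cover districts of the same size, while keeping the average trip short.

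Let the facilities be points $p_1,\ldots,p_m$ in the plane. A *division* $\mathcal D$ is a partition of $R$, up to sets of area zero, into measurable subregions $R_1,\ldots,R_m$ of equal area, where $p_i$ serves $R_i$. Its *cost* is
$$\mu(\mathcal D)=\sum_{i=1}^m d_{avg}(p_i,R_i),$$
where $d_{avg}(p,A)$ is the average of the distance $\|pq\|$ over $q\in A$.

Carmi and Katz [6] treated rectangles $R$ that can be cut into $m$ equal squares. Their main theorem says that a division called GRID-MIN-SUM, computable in $O(m^3)$ time, is an $(8+\frac32\sqrt{2\pi})$-approximation of the best division into convex subregions. Their proof uses Hall's theorem to pair each optimal subregion with a square that it meets. The error of this pairing depends on the diameter of the subregion. To control it they need a separate theorem [5], that the average distance from any point to a convex body is at least $1/7$ of the body's diameter, followed by a case analysis. The later improvements known to us also depend on a diameter theorem (see Remark 1).

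In this paper we compare the two divisions client by client, so the shapes of the subregions never enter. The proof needs no diameter theorem, no Hall's theorem and no cases. Its only geometric ingredients are the triangle inequality and the area of a disc, and earlier results are cited only for running times. The comparison is a standard device from assignment and transportation problems (see Remark 2), and we prove it in full.

For the same rectangles, we obtain the factor $1+\frac32\sqrt{2\pi}$ against every division, convex or not. The argument gives this factor also for the $O(m^{2+\epsilon})$-time variant of the algorithm, for which the factor in [6] is $8+3\sqrt{2\pi}$.

## 2 The Algorithm

Throughout, $R$ is a rectangle that can be cut into $m$ equal squares $\sigma_1,\ldots,\sigma_m$. For example, $R$ may be a square and $m=l^2$. We scale so that the $\sigma_j$ are unit squares. Every subregion of every division then has area 1, so an average over a subregion is an integral over it.

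The algorithm of [6] gives the pair $(p_i,\sigma_j)$ the weight
$$w_{ij}=d_{avg}(p_i,\sigma_j),$$
and finds a perfect matching of minimum weight between the facilities and the squares. In the division GRID-MIN-SUM, each facility serves the square matched to it. Each weight is an elementary integral, and as in [6] we charge constant time for evaluating it. The Hungarian method [11], in its usual cubic implementation, finds the matching in $O(m^3)$ time.

We number the squares so that $p_i$ is matched to $\sigma_i$. Thus $\mu(\text{GRID-MIN-SUM})=\sum_i w_{ii}$.

### 2.1 GRID-MIN-SUM is within a constant factor of every division

We first find numbers $v_1,\ldots,v_m$ such that
$$w_{ii}-v_i\ \le\ w_{ij}-v_j\qquad\text{for all } i,j. \tag{1}$$
In the complete directed graph on $\{1,\ldots,m\}$, give the arc $i\to j$ the length $w_{ij}-w_{ii}$. No cycle has negative length, since otherwise giving $\sigma_j$ to $p_i$ for each arc $i\to j$ of the cycle would produce a lighter matching. So we may let $v_j$ be the shortest-path distance from vertex $1$ to vertex $j$. Then $v_j\le v_i+w_{ij}-w_{ii}$, which is (1).

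Now let $\mathcal D=(R_1,\ldots,R_m)$ be any division, and consider a client $q\in R_i\cap\sigma_j$. Every point of $\sigma_j$ is within distance $\sqrt2$ of $q$, so $w_{ij}\le\|p_iq\|+\sqrt2$. By (1),
$$w_{ii}-v_i\ \le\ \|p_iq\|+\sqrt2-v_j .$$
Integrate this over $q\in R_i\cap\sigma_j$, and sum over all $i$ and $j$. Since each $R_i$ and each $\sigma_j$ has area 1, we get
$$\sum_i w_{ii}-\sum_i v_i\ \le\ \mu(\mathcal D)+m\sqrt2-\sum_j v_j .$$
The two sums of the $v$'s cancel, leaving
$$\mu(\text{GRID-MIN-SUM})\ \le\ \mu(\mathcal D)+m\sqrt2 . \tag{2}$$

It remains to compare $m$ with $\mu(\mathcal D)$. A disc of radius $t$ has area $\pi t^2$, so
$$d_{avg}(p_i,R_i)=\int_0^\infty area\{q\in R_i:\|p_iq\|>t\}\,dt\ \ge\ \int_0^{1/\sqrt\pi}(1-\pi t^2)\,dt=\frac{2}{3\sqrt\pi}.$$
Summing over $i$ gives
$$m\ \le\ \tfrac32\sqrt\pi\,\mu(\mathcal D). \tag{3}$$
Substituting (3) into (2) proves the following theorem.

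**Theorem 1** *Let $R$ be a rectangle that can be cut into $m$ equal squares, and let $p_1,\ldots,p_m$ be any points in the plane. Then GRID-MIN-SUM, a division of $R$ into squares, can be computed in $O(m^3)$ time, and*
$$\mu(\text{GRID-MIN-SUM})\le\left(1+\tfrac32\sqrt{2\pi}\right)\mu(\mathcal D)$$
*for every division $\mathcal D$ of $R$, whether or not its subregions are convex.*

Taking $\mathcal D$ to be an optimal division into convex subregions gives Theorem 1 of [6], with the summand 8 replaced by 1.

### 2.2 The faster variant

Let $o_j$ be the center of $\sigma_j$. The second division of Carmi and Katz, GRID-MIN-SUM′, comes from a minimum-weight perfect matching for the weights $w'_{ij}=\|p_io_j\|$. Agarwal, Efrat and Sharir [2] showed that a perfect matching of minimum total Euclidean length between two sets of $m$ points in the plane can be found in $O(m^{2+\epsilon})$ time, for any fixed $\epsilon>0$. The guarantee of Theorem 1 carries over unchanged.

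**Theorem 2** *Under the assumptions of Theorem 1, and for any fixed $\epsilon>0$, GRID-MIN-SUM′ can be computed in $O(m^{2+\epsilon})$ time. Its cost is at most $(1+\frac32\sqrt{2\pi})\,\mu(\mathcal D)$ for every division $\mathcal D$ of $R$.*

**Proof.** Number the squares so that the new matching pairs $p_i$ with $\sigma_i$. The proof of (1) applies to any weights, and now $w'_{ij}\le\|p_iq\|+\sqrt2/2$ for all $q\in\sigma_j$. The same integration therefore gives $\sum_i w'_{ii}\le\mu(\mathcal D)+m\sqrt2/2$. Also $d_{avg}(p_i,\sigma_i)\le w'_{ii}+\sqrt2/2$, by the triangle inequality. Hence the cost is at most $\mu(\mathcal D)+m\sqrt2$, and (3) completes the proof. □

## 3 Concluding Remarks

**Remark 1** Both algorithms are due to Carmi and Katz [6], as is the use of the disc bound (3). For comparison with convex divisions, Aronov, Carmi and Katz [3] lowered the factor to $8+\sqrt{2\pi}$. Abu-Affash and Katz [1] lowered it again by raising the constant in the diameter theorem from $1/7$ to $4/25$. Dumitrescu, Jiang and Tóth [7] proved that theorem with the sharp constant $1/6$. They reached a factor of about $9.03$, the best earlier value known to us. Tan [12] later simplified the proof of the $1/6$ bound. Section 2.1 uses no version of this theorem.

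**Remark 2** The tools of Section 2.1 are classical. The numbers $v_j$ are dual variables for the assignment problem, as in the work of Egerváry and Kuhn [11], and obtaining them from shortest paths is standard. Integrating a pointwise inequality so that such numbers cancel is the easy half of Kantorovich's duality [10]. Geiß et al. [8, Section 4], following Aurenhammer, Hoffmann and Aronov [4], use this step to show that suitably weighted Voronoi diagrams are optimal partitions. Inequality (2) can also be read as an instance of the familiar bound on the error of discretizing a transportation problem; see, e.g., [9]. What we add is the observation that this bound, applied to the $m$ squares themselves, replaces the convex geometry in the analysis of GRID-MIN-SUM.

**Remark 3** A little more calculation improves the factor in Theorem 1. For $q\in R_i\cap\sigma_j$, use the triangle inequality in the form $w_{ij}\le\|p_iq\|+d_{avg}(q,\sigma_j)$. The integration then replaces $\sqrt2$ in (2) by the mean distance between two independent uniform points of a unit square. Their mean squared distance is $\frac16+\frac16$, so by the Cauchy–Schwarz inequality their mean distance is at most $1/\sqrt3$. By (3), GRID-MIN-SUM costs at most $1+\frac12\sqrt{3\pi}<2.54$ times as much as any division.
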